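# Online Bidding with Imperfect Advice: Optimal Limiting Ratios for Error Fractions between 1/3 and 3/7

Claude

*Autonomous unpublished manuscript*

## Abstract

In online bidding with imperfect advice, the bidder asks $k$ binary queries about the hidden target, and up to $H$ of the answers may be false. Angelopoulos and Kamali bounded the optimal competitive ratio by means of Rényi-Ulam games. When $k\to\infty$ and $H/k\to\tau\in(1/3,1/2)$, their lower bound tends to 1 and their upper bound tends to 4.

We close this gap on two intervals, for deterministic algorithms with adaptive subset queries. If $1/3<\tau<2/5$, the optimal ratio tends to $\psi\approx1.4656$, the real root of $x^3=x^2+1$. If $2/5<\tau<3/7$, it tends to the golden ratio $\varphi\approx1.6180$. The ratio jumps again at $3/7$: for $3/7\le H/k<1/2$ it lies between $13/8$ and $3\sqrt3/2$, and its exact value there remains open. The main tool is a strategy for a liar game on a triangle-free graph. For any error fraction below $2/5$, and given enough queries, it leaves at most two candidates, which are not adjacent.

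**Keywords** Online bidding, imperfect advice, Rényi-Ulam games, list decoding with feedback.

## 1 Introduction

An online algorithm often has some information about its input before it acts. Advice complexity measures the value of such information when it is correct [7]. Algorithms with predictions allow it to be wrong [12], and the untrusted advice model compares correct advice with adversarial advice [3]. Between these extremes lies *imperfect advice* [1, 4], in which a bounded number of advice bits may be false. We study this model for online bidding, the basic problem behind doubling strategies [8].

### 1.1 Online bidding with imperfect advice

A *bidding sequence* $X$ is an increasing, unbounded sequence of positive reals. Its cost $c(X,u)$ on a target $u\ge1$ is the sum of its bids up to and including the first one that is at least $u$. We say that this bid *discovers* $u$. Without advice, the best possible value of $\sup_u c(X,u)/u$ is 4.

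With imperfect advice, a deterministic algorithm first asks $k$ adaptive *subset queries*, of the form "is $u\in S$?". It then outputs a bidding sequence. Its competitive ratio is the supremum of $c(X,u)/u$ over all targets and all responses with at most $H$ false answers. No guarantee is required if there are more errors. Let $\mathrm{Cr}(k,H)$ be the infimum of this ratio over all algorithms. Throughout, $0\le H<k/2$ and $\tau=H/k$.

Define
$$f(x)=\frac{(1+x)^{1+1/x}}{x},\qquad B(k,H)=\sum_{j=0}^{H}\binom kj .$$
Angelopoulos and Kamali [4, Theorems 7 and 9], building on Rivest et al. [13], showed that
$$f\!\left(\frac{2^k}{B(k,H)}\right)\;\le\;\mathrm{Cr}(k,H)\;\le\; f\!\left(\frac{2^k}{1+2^H B(k-H,H)}\right).\tag{1}$$
Their upper bound needs only comparison queries on the index of a candidate sequence. The same bounds appear in [1] for contract scheduling. For a fixed error fraction below $1/3$, both sides of (1) tend to 1 as $k$ grows. For a fixed error fraction in $(1/3,1/2)$, they tend to 1 and 4.

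The value $1/3$ is the threshold for identifying a hidden element in a Rényi-Ulam game [5, 14]. Beyond it, a questioner can still obtain a short list of candidates. Gupta and Zhang [9] proved that the threshold for lists of size two is $3/7$. Predictions given as lists have been studied for 4-robust contract scheduling [2], without queries.

### 1.2 Contribution

Let $\psi$ be the real root of $x^3=x^2+1$, and let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *The following hold for deterministic online bidding with $k$ adaptive subset queries and at most $H=\tau k$ false answers.*

*(a) If $1/3\le\tau<2/5$, then $\mathrm{Cr}(k,H)\ge\psi$. Moreover, $\mathrm{Cr}(k,H)\le\psi f(N)$ for every integer $N$ with $9\le N<e^{2k(2/5-\tau)^2}$.*

*(b) If $2/5\le\tau<3/7$, then $\mathrm{Cr}(k,H)\ge\varphi$. Moreover, $\mathrm{Cr}(k,H)\le\varphi f(N)$ for every integer $N$ with $4\le N<e^{2k(3/7-\tau)^2}$.*

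*(c) If $3/7\le\tau<1/2$, then $13/8\le \mathrm{Cr}(k,H)\le 3\sqrt3/2$.*

We have $f(N)=1+O(\log N/N)$. Hence the bounds in (a) and (b) differ by $e^{-\Omega(k)}$ whenever $\tau$ stays away from the right endpoint of its interval. Since $13/8>\varphi$, part (c) shows that the interval in (b) cannot be extended.

A list of two candidates yields the ratio $\varphi$. To reach $\psi$, we must also control *which* pairs can form the list. Section 2 expresses this as a game on a graph and gives a winning strategy for all triangle-free graphs. Section 3 illustrates the game on online problems with finitely many inputs. Section 4 proves Theorem 1. Its lower bounds use explicit sets of three, five and seven targets.

## 2 Liar games with several survivors

Let $V$ be a set of $N$ *candidates*. A questioner asks $k$ adaptive subset queries on $V$, and a responder answers them arbitrarily. Let $\ell_v$ be the number of answers so far that are false for candidate $v$. We say that $v$ *survives* if $\ell_v\le H$ at the end.

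**Separate$(G,k,H)$ game:** Here $G$ is a graph on $V$. The questioner wins if at most two candidates survive and no two survivors are adjacent.

If $G$ is complete, this is the usual Rényi-Ulam game. If $G$ has no edges, it is list decoding with feedback for lists of size two. Our main technical result is the following.

**Theorem 2 (Appendix).** *Let $G$ be a triangle-free graph on $N\ge3$ vertices. If $\tau<2/5$ and $N<e^{2k(2/5-\tau)^2}$, then the questioner wins* Separate$(G,k,H)$.

The difficulty is that the same queries must both shorten the list and separate adjacent candidates. We encode the two goals in one potential, which is neither convex nor concave. We then apply exponential weights relative to an auxiliary position, chosen afresh before each query. Steering by an auxiliary position is an idea from Blackwell's approachability [6] and from extremal aiming in differential games [11].

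The next result is due to Gupta and Zhang [9], up to the dependence on the parameters. They use $O(\varepsilon^{-3}\log N)$ queries at error fraction $3/7-\varepsilon$. Our method gives a short proof with $O(\varepsilon^{-2}\log N)$ queries.

**Theorem 3 (Appendix).** *If $\tau<3/7$ and $4\le N<e^{2k(3/7-\tau)^2}$, then the questioner can ensure that at most two candidates survive.*

For the lower bounds, the responder follows the majority until one candidate is sure to survive. This is the strategy of [9, Theorem 3.2]. We adapt it to obtain information on which candidates survive.

**Theorem 4 (Appendix).** *The responder can achieve each of the following against any questioner.*

*(i) If $\tau\ge1/3$ and $N=3$, then at least two candidates survive.*

*(ii) Suppose that $\tau\ge2/5$ and $N=5$, and fix a graph on $V$ with no isolated vertex. Then two adjacent candidates survive, or at least three candidates survive.*

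*(iii) Suppose that $\tau\ge3/7$ and $N=7$. For each $o\in V$, fix a partition of $V\setminus\{o\}$ into two groups of three. Then some $o$ survives together with two members of one of its groups.*

Part (ii), applied to a 5-cycle, shows that the constant $2/5$ in Theorem 2 is optimal.

## 3 A warm-up: Problems with finitely many inputs

Consider any online problem, with the competitive ratio defined without an additive constant. For a set $P$ of inputs, let $C(P)$ be the infimum of the ratios of deterministic algorithms that receive no advice, but know that the input is in $P$. In particular, $C(P)=1$ if $|P|=1$.

**Theorem 5.** *Suppose that the problem has $N\ge3$ inputs, that $1/3\le\tau<2/5$, and that $N<e^{2k(2/5-\tau)^2}$. Then the optimal deterministic ratio with $k$ adaptive subset queries and at most $H$ false answers is*
$$\rho=\max_{|T|=3}\ \min_{P\subset T,\ |P|=2}C(P),$$
*where $T$ ranges over sets of inputs.*

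*Proof.* Join two inputs $u,v$ if $C(\{u,v\})>\rho$. This graph is triangle-free by the definition of $\rho$. The strategy of Theorem 2 therefore leaves a set $P$ of survivors with $C(P)\le\rho$, and the true input is in $P$.

Conversely, take a set $T$ that attains the maximum. By Theorem 4(i), the responder can make some pair $P\subset T$ survive. The same answers are then admissible for both inputs of $P$, so the ratio is at least $C(P)\ge\rho$. ∎

## 4 Online bidding

We now prove Theorem 1. For $x\ge1$, let
$$h(x)=\min\{x,\;1+1/x\}.$$
The two terms correspond to serving the targets $u$ and $xu$ with one bid or with two. Since $1+1/\varphi=\varphi$ and $1+1/\psi^2=\psi$, we have
$$h(x)\le h(\varphi)=\varphi,\qquad h(\psi)=h(\psi^2)=\psi,\qquad h(x)>\psi\iff\psi<x<\psi^2.\tag{2}$$

### 4.1 Upper bounds

As in [4], we use a cyclic family of geometric sequences. Our algorithm, however, may merge two members of the family.

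Fix an integer $N\ge2$, and put $\beta=N+1$ and $\theta=\beta^{1/N}$. Then
$$\theta\cdot\frac{\beta}{\beta-1}=f(N).$$
For a target $u\ge1$, let $j(u)=\lceil\log_\theta u\rceil$ and $\hat u=\theta^{j(u)}$, so that $u\le\hat u<\theta u$. The *class* of $u$ is $j(u)\bmod N$. A subset query on the class is a subset query on $u$. The *distance* between two classes is their circular distance in $\mathbb Z_N$, which is at most $N/2$.

**Lemma 6.** *Given two classes at distance $d\ge0$, there is a bidding sequence $X$ such that $c(X,u)\le f(N)\,h(\theta^d)\,u$ for every target $u$ in either class.*

*Proof.* Let the classes be $i$ and $i+d$, and put $x=\theta^d$.

First, bid the values $\theta^j$ with $j\ge0$ and $j\equiv i+d\pmod N$. Either $\hat u$ or $x\hat u$ is a bid, and consecutive bids have ratio $\beta$. The cost is therefore at most
$$x\hat u\,\frac{\beta}{\beta-1}\le xf(N)u.$$
This settles the case $d=0$.

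If $d\ge1$, we may instead bid the values $\theta^j$, $j\ge0$, of both classes. Now $\hat u$ is a bid. The bids of its own class up to $\hat u$ sum to at most $\hat u\beta/(\beta-1)$. Every smaller bid of the other class is at most $\hat u/x$, because $d\le N-d$. These bids sum to at most $(\hat u/x)\beta/(\beta-1)$. The cost is thus at most $(1+1/x)f(N)u$.

We choose the sequence with the smaller guarantee. ∎

*Proof of the upper bounds in Theorem 1.* (a) Join two classes at distance $d$ if $\psi<\theta^d<\psi^2$. We claim that this graph is triangle-free when $N\ge9$.

A triangle would cut the cycle $\mathbb Z_N$ into three arcs. If one arc has length at least $N/2$, then one of the three distances, say $d$, is the sum of the other two. This gives $\theta^d>\psi^2$, a contradiction. Otherwise the three distances sum to $N$. Then $N+1=\theta^N<\psi^6<10$, again a contradiction.

Run the strategy of Theorem 2 on the classes. The class of the target survives, along with at most one other class, and the two are not adjacent. By (2) and Lemma 6, the ratio is at most $\psi f(N)$.

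(b) Run the strategy of Theorem 3 on the classes. At most two survive, so (2) and Lemma 6 give ratio at most $\varphi f(N)$.

(c) Take $N=2$ and ask $k$ times whether the class is 0. Since $H<k/2$, the majority answer is correct. Lemma 6 with $d=0$ gives ratio at most $f(2)=3\sqrt3/2$. ∎

### 4.2 Lower bounds

For a finite set $P$ of targets, let $C(P)=\inf_X\max_{u\in P}c(X,u)/u$, as in Section 3. Restricting an algorithm's queries to a finite set of targets defines a questioner. If the responder can make all of $P$ survive, then the same answers are admissible for every target in $P$. The algorithm's ratio is then at least $C(P)$.

**Lemma 7.** *For targets $u<v<w$, we have $C(\{u,v\})\ge h(v/u)$ and*
$$C(\{u,v,w\})\ge\min\left\{\frac wu,\ \ \max\Big\{\frac vu,\,1+\frac vw\Big\},\ \ \frac{u+w}{v},\ \ 1+\frac{u+v}{w}\right\}.\tag{3}$$

*Proof.* If one bid discovers both $u$ and $v$, then $u$ costs at least $v$. Otherwise $v$ costs at least $u+v$. This proves the first claim. For three targets there are four cases, which give the four terms of (3) in order.

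- One bid discovers all three targets. Then $u$ costs at least $w$.
- One bid discovers $u$ and $v$, and a later one discovers $w$. Then $u$ costs at least $v$, and $w$ costs at least $v+w$.
- One bid discovers $u$, and a later one discovers $v$ and $w$. Then $v$ costs at least $u+w$.
- Three different bids discover the targets. Then $w$ costs at least $u+v+w$. ∎

*Proof of the lower bounds in Theorem 1.* (a) Take the targets $1,\psi,\psi^2$. By Theorem 4(i), the responder can make two of them survive. Their quotient is $\psi$ or $\psi^2$, so the ratio is at least $\psi$ by (2) and Lemma 7.

(b) Take the five targets
$$1,\quad\varphi,\quad2,\quad\varphi^2,\quad2\varphi,$$
and the graph with edges $\{1,\varphi\}$, $\{\varphi,\varphi^2\}$ and $\{2,2\varphi\}$. It has no isolated vertex, and every edge $P$ has $C(P)\ge h(\varphi)=\varphi$.

The only triples that contain no edge are $\{1,2,\varphi^2\}$ and $\{1,\varphi^2,2\varphi\}$. For both, the first, second and fourth terms of (3) are at least 2. The third terms are
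$$\frac{1+\varphi^2}{2}>\varphi\qquad\text{and}\qquad\frac{1+2\varphi}{\varphi^2}=\varphi.$$
Hence every triple $P$ has $C(P)\ge\varphi$, and Theorem 4(ii) gives the result.

(c) Take the seven targets $8,13,16,22,23,30,36$. By (3), a triple $u<v<w$ has $C\ge13/8$ provided that
$$8w\ge13u,\qquad(8v\ge13u\ \text{ or }\ 8v\ge5w),\qquad8(u+w)\ge13v,\qquad8(u+v)\ge5w.$$
Substitution shows that these conditions hold for all triples of our targets except the following nine:
$$\begin{gathered}\{8,13,36\},\ \{8,22,23\},\ \{8,30,36\},\ \{13,16,30\},\ \{13,16,36\},\\ \{16,22,23\},\ \{16,22,36\},\ \{22,23,30\},\ \{23,30,36\}.\end{gathered}$$
Apply Theorem 4(iii) with these partitions:

| $o$ | First group | Second group |
|---|---|---|
| 8 | 13, 22, 30 | 16, 23, 36 |
| 13 | 8, 16, 23 | 22, 30, 36 |
| 16 | 8, 13, 22 | 23, 30, 36 |
| 22 | 8, 16, 30 | 13, 23, 36 |
| 23 | 8, 16, 30 | 13, 22, 36 |
| 30 | 8, 16, 23 | 13, 22, 36 |
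| 36 | 8, 16, 23 | 13, 22, 30 |

None of the nine exceptions consists of a target $o$ and two members of one of its groups. The responder can therefore make a triple with $C\ge13/8$ survive. ∎

### 4.3 Comparison of the bounds

The table shows the limits of the bounds as $k\to\infty$, when $H/k$ converges to a point of the given open interval.

| Error fraction | Lower bound in (1) | Upper bound in (1) | Theorem 1 |
|---|---|---|---|
| $(1/3,\,2/5)$ | 1 | 4 | exactly $\psi\approx1.4656$ |
| $(2/5,\,3/7)$ | 1 | 4 | exactly $\varphi\approx1.6180$ |
| $(3/7,\,1/2)$ | 1 | 4 | between $1.625$ and $2.599$ |

Below $1/3$ the limit is 1, by (1). Thus the optimal ratio jumps at each of $1/3$, $2/5$ and $3/7$. Between consecutive jumps, additional errors have no effect on the limit.

The lower bound in (1) cannot detect these jumps. It depends on the *fraction* of candidates that must survive, which is exponentially small for every fixed $\tau<1/2$. Our lower bounds show that two or three well-placed survivors suffice to keep the ratio away from 1.

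Our lower bounds hold for comparison queries as well, whereas the upper bounds in (a) and (b) use general subset queries. We do not know whether comparison queries attain the same limits, and we have not determined the optimal ratio for $3/7\le\tau<1/2$.

## Appendix: Proofs for Section 2

### A.1 Balanced potentials

For $z\in\mathbb R^V$, write $z_{(1)}\le\dots\le z_{(N)}$ for its sorted coordinates. Let $\mathbf 1_S$ be the indicator vector of $S\subseteq V$.

A *potential* is a continuous, piecewise linear function $\Psi:\mathbb R^V\to\mathbb R$ with the following properties:

- It is nondecreasing in each coordinate.
- $\Psi(0)=0$, and $\Psi(z+t\mathbf 1_V)=\Psi(z)+t$ for all $z$ and $t$.
- For some $\kappa\in(0,1)$ and all $z$, we have $\Psi(z)\le\kappa z_{(1)}+(1-\kappa)z_{(N)}$.

The *rising rate* and the *falling rate* of $\Psi$ on $S$ at $z$ are
$$\Psi^+_z(S)=\lim_{t\downarrow0}\frac{\Psi(z+t\mathbf 1_S)-\Psi(z)}{t},\qquad\Psi^-_z(S)=\lim_{t\downarrow0}\frac{\Psi(z)-\Psi(z-t\mathbf 1_S)}{t}.$$
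A probability vector $p$ on $V$ is *compatible with $z$* if
$$\Psi^+_z(S)\le p(S)\le\Psi^-_z(S)\qquad\text{for all }S\subseteq V.\tag{4}$$
For $0<\sigma\le1/2$, we call $\Psi$ *$\sigma$-balanced* if, for every $z$ and every $p$ compatible with $z$, some set $S$ satisfies $\sigma\le p(S)\le1-\sigma$.

**Lemma 8.** *Let $\Psi$ be a $\sigma$-balanced potential. If $\tau<\sigma$ and $N<e^{2k(\sigma-\tau)^2}$, then the questioner can ensure that $\Psi(\ell)>H$ after $k$ queries.*

*Proof.* Put $\varepsilon=\sigma-\tau$ and $\eta=4\varepsilon$. Define
$$F_\ell(z)=e^{-\eta\Psi(z)}\sum_{v\in V}e^{\eta(z_v-\ell_v)},\qquad W(\ell)=\min_z F_\ell(z).$$

We first check that the minimum exists. Adding a constant to all coordinates of $z$ does not change $F_\ell(z)$, so we may require $\Psi(z)=0$. The condition $F_\ell(z)\le F_\ell(0)$ then bounds all coordinates from above. The third property of a potential bounds them from below. We are thus minimizing a continuous function on a nonempty compact set.

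Taking $z=0$ gives $W(0)\le N$. Next, for any $z$, let $t=\max_v(z_v-\ell_v)$. Then $\Psi(z)\le\Psi(\ell)+t$, and the sum in $F_\ell(z)$ is at least $e^{\eta t}$. Hence
$$W(\ell)\ge e^{-\eta\Psi(\ell)}.\tag{5}$$

In position $\ell$, the questioner takes a minimizer $z$ of $F_\ell$, and the probability vector $p$ with $p_v$ proportional to $e^{\eta(z_v-\ell_v)}$. The one-sided derivatives of $\ln F_\ell$ at $z$ in the directions $\mathbf 1_S$ and $-\mathbf 1_S$ are
$$\eta\big(p(S)-\Psi_z^+(S)\big)\qquad\text{and}\qquad\eta\big(\Psi_z^-(S)-p(S)\big).$$
Both are nonnegative, so $p$ is compatible with $z$. The questioner asks about a set $S$ with $\sigma\le p(S)\le1-\sigma$.

The new position is $\ell'=\ell+\mathbf 1_T$, where $T$ is $S$ or its complement. In either case $p(T)\ge\sigma$, and
$$W(\ell')\le F_{\ell'}(z)=W(\ell)\big(1-p(T)(1-e^{-\eta})\big)\le W(\ell)\,(1-\sigma+\sigma e^{-\eta}).$$
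Hoeffding's lemma [10] for a Bernoulli variable states that $1-\sigma+\sigma e^{-\eta}\le e^{-\sigma\eta+\eta^2/8}$. After $k$ queries, (5) therefore gives
$$\Psi(\ell)\ge\sigma k-\frac{\eta k}{8}-\frac{\ln N}{\eta}>\sigma k-\frac{\varepsilon k}{2}-\frac{\varepsilon k}{2}=H.\qquad∎$$

Each of our potentials is a minimum of finitely many terms. A term is *active* at $z$ if it attains the minimum. We compute rates by two rules.

- The falling rate of the minimum is the largest falling rate of an active term. Its rising rate is the smallest rising rate of an active term.
- For a term $\sum_i a_iz_{(i)}$, the rate on $S$ is the sum of the $a_i$ over the positions that $S$ occupies in the sorted order. Among tied coordinates, members of $S$ come first for the falling rate and last for the rising rate.

### A.2 Proof of Theorem 2

Define
$$\Theta(z)=\frac{z_{(1)}+2z_{(2)}+2z_{(3)}}{5},\qquad\Psi(z)=\min\Big\{\Theta(z),\ \min_{uv\in E(G)}\frac{z_u+z_v}{2}\Big\},$$
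where $\Psi=\Theta$ if $G$ has no edges. This is a potential with $\kappa=1/5$. If three candidates survive, or two adjacent candidates survive, then $\Psi(\ell)\le H$. By Lemma 8, it suffices to show that $\Psi$ is $2/5$-balanced.

Suppose that $p$ is compatible with $z$, and that no set has mass in $[2/5,3/5]$. The falling rate on a single candidate is at most $1/2$. By (4), every $p_v$ is at most $1/2$, and hence less than $2/5$.

Call $v$ *heavy* if $p_v>1/5$. We claim that at least three candidates are heavy. Otherwise, delete one heavy candidate if there is any. The remaining set has mass above $3/5$ and contains at most one heavy candidate. Add up its masses one at a time, starting with the heavy candidate if there is one. The first partial sum that reaches $2/5$ is at most $3/5$, a contradiction.

Let $K$ be a set of three heavy candidates. Each pair in $K$ has mass above $2/5$, and therefore above $3/5$. Summing over the three pairs, we obtain
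$$p(P)>\tfrac35\ \text{ for every pair }P\subset K,\qquad p(K)>\tfrac9{10}.\tag{6}$$

Since $G$ is triangle-free, some pair $P\subset K$ is not an edge. Every edge term has falling rate at most $1/2$ on $P$. By (4) and (6), the term $\Theta$ is active and has falling rate above $3/5$ on $P$. Thus $P$ occupies positions 2 and 3, even though ties are broken in its favor.

Let $o\notin P$ be the candidate in position 1, and let $s\in P$ be the candidate in position 2. Then $z_o=z_{(1)}<z_{(2)}=z_s$, and so
$$\frac{z_{(1)}+z_{(2)}}2<\Theta(z)=\Psi(z)<\frac{z_{(2)}+z_{(3)}}2.$$
The left inequality shows that $os$ is not an edge. The right inequality shows that every active edge contains $o$. There are two cases.

- **$o\in K$.** On the pair $\{o,s\}\subset K$, the falling rate of $\Theta$ is $3/5$, and that of every edge term is at most $1/2$. Hence $p(\{o,s\})\le3/5$.
- **$o\notin K$.** Since $o$ is the unique minimum, $K$ does not occupy position 1. On $K$, the falling rate of $\Theta$ is therefore at most $4/5$. That of every active edge is at most $1/2$. Hence $p(K)\le4/5$.

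Both cases contradict (6). ∎

### A.3 Proof of Theorem 3

Let $\Psi=\min\{\Lambda,\Gamma\}$, where
$$\Lambda(z)=\frac{z_{(1)}+2z_{(2)}+2z_{(3)}+2z_{(4)}}7,\qquad\Gamma(z)=\frac{3z_{(2)}+4z_{(3)}}7.$$
This is a potential with $\kappa=1/7$. Since $\Psi(\ell)\le\ell_{(3)}$, it suffices by Lemma 8 to show that $\Psi$ is $3/7$-balanced.

Let $p$ be compatible with $z$. Let $M$ be the set of candidates at which $z$ is smallest, and put $b=|M|$. The falling rate on any single member of $M$ is at most $1/7$, so $p_v\le1/7$ for all $v\in M$. We distinguish four cases.

- **$b\ge4$.** The falling rate on any candidate outside $M$ is 0. All masses are thus at most $1/7$, and some partial sum lies in $[3/7,4/7]$.

- **$b\in\{2,3\}$.** Both terms have rising rate at least $(2b-1)/7$ on $M$. Then (4) gives $(2b-1)/7\le p(M)\le b/7$, so this case cannot occur.

- **$M=\{o\}$ and $\Gamma$ is not active.** By (4), $p_o=1/7$ and every other mass is at most $2/7$. Collect candidates other than $o$ until their total mass first reaches $2/7$. This total lies in $[2/7,4/7)$. If it is below $3/7$, add $o$. The resulting set has mass in $[3/7,4/7]$.

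- **$M=\{o\}$ and $\Gamma$ is active.** The inequality $\Gamma(z)\le\Lambda(z)$ reads $z_{(2)}-z_{(1)}\le2(z_{(4)}-z_{(3)})$, so $z_{(3)}<z_{(4)}$. Choose $s$ with $z_s=z_{(3)}$, and let $S=\{o,s\}$. However ties are broken, $o$ is in position 1 and $s$ is in position 2 or 3. Both rates of $\Lambda$ on $S$ equal $3/7$, and each rate of $\Gamma$ on $S$ is $3/7$ or $4/7$. By (4), $3/7\le p(S)\le4/7$. ∎

### A.4 Proof of Theorem 4

The *budget* of a candidate $v$ is the integer $H-\ell_v$, which may be negative. If $q$ queries remain, a candidate with budget at least $q$ survives regardless of the answers. A candidate with nonnegative budget survives if all remaining answers are true for it.

**Lemma 9** (after [9])**.** *Let $m\ge1$. Suppose that $q$ queries remain, and that $2m+1$ given candidates have budgets that are each at most $q$ and sum to at least $mq$. Then the responder can reach a position, with $q'\ge0$ queries remaining, in which one of these candidates has budget exactly $q'$. The budgets of the other $2m$ are then each at most $q'$ and sum to at least $(m-1)q'$.*

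*Proof.* The responder gives the answer that is true for the majority of the $2m+1$ candidates. Their total budget drops by at most $m$ per query. It thus stays at least $m$ times the number of remaining queries.

Consider their largest budget minus the number of remaining queries. This integer is initially at most 0, and each answer increases it by 0 or 1. If no queries remain, it is nonnegative, because the total budget is. The responder stops the first time it equals 0. ∎

The case $m=1$ has the following consequence.

> $(*)$ If $q$ queries remain, and three candidates have budgets that are each at most $q$ and sum to at least $q$, then the responder can make two of them survive.

Indeed, in the position given by Lemma 9, one candidate is sure to survive. The other two budgets have a nonnegative sum, so one of them is nonnegative. The responder answers truthfully for that candidate.

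We now prove the three parts. Initially, every budget is $H\le k$.

(i) Since $3H\ge k$, this follows from $(*)$.

(ii) Since $5H\ge2k$, Lemma 9 applies with $m=2$. It gives a candidate $o$ that is sure to survive. The other four budgets are each at most $q'$ and sum to at least $q'$. Let $v$ be a neighbor of $o$. If the budget of $v$ is nonnegative, the responder makes $v$ survive. Otherwise, the remaining three budgets sum to more than $q'$. By $(*)$, two of these candidates can be made to survive along with $o$.

(iii) Since $7H\ge3k$, Lemma 9 applies with $m=3$. It gives a candidate $o$ that is sure to survive. The other six budgets are each at most $q'$ and sum to at least $2q'$. One of the two groups of $o$ has total budget at least $q'$, and the responder applies $(*)$ to that group. ∎
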